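# Structure Learning from One Sample per Graph: Sample Complexity of Ising Models That Share Unknown Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning one Ising graph on $p$ nodes takes order $\log p$ samples. This paper determines how far that number falls when $K$ graphs are learned jointly and their edges form *modules*, that is, groups that appear and disappear together. Neither the modules nor the graphs in which they appear are known.

We consider zero-field models of degree at most $\Delta$ with couplings $\pm\lambda$, where $\lambda$ is known. Every module has at least $m$ edges, appears in at least a fraction $\sigma$ of the graphs, and differs from every other module in at least that fraction of the graphs. For fixed $\lambda$, $\Delta$ and $\sigma\le 1/5$, and for $m\le p/4$, the number of samples per graph needed to recover all the graphs exactly is of order
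$$\max\Big\{1,\ \frac{\log p}{K},\ \frac{\min\{K,\log(Kp)\}}{m}\Big\},$$
and a polynomial-time decoder attains it. In particular, one sample per graph suffices once $K\ge C\log p$ and $m\ge C\log(Kp)$, at any fixed temperature. For approximate recovery, we remove the conditions on module size and separation, and we allow overlapping modules and unequal weights of bounded magnitude.

## 1 Introduction

Structure learning is the task of recovering the graph of a graphical model from its samples. For an Ising model with bounded degree and fixed coupling strength, it takes order $\log p$ samples [Santhanam and Wainwright, 2012]. Many data sets, however, come from a collection of related graphs and contain very few samples of each. A study may record one expression profile per patient, while the network varies between patients because different pathways are active.

Sihag and Tajer [2019] asked how much structural similarity reduces the sample complexity. They gave necessary and sufficient conditions for exact and approximate recovery of two graphs that agree on a cluster of nodes. With two graphs, the possible saving is small. If the graphs may coincide, a joint decoder that uses $n$ samples of each is also a single-graph decoder that uses $2n$. Large savings therefore require many graphs, and the decoder must discover what they share. We show that the saving can then be complete: order $\log p$ different graphs can be recovered exactly from a total of order $\log p$ samples.

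### 1.1 Related Work

Single graphs can be learned efficiently at every fixed temperature [Bresler, 2015; Klivans and Meka, 2017]. Lower bounds for approximate recovery are due to Scarlett and Cevher [2016]. Guo et al. [2015] estimate several Ising models jointly by penalized regression, with many samples from each model.

Existing guarantees with one sample per model supply the decoder with the form of the variation:

- Dagan et al. [2021] estimate a linear combination of *known* interaction matrices.
- Cheng et al. [2012] let the couplings depend on *observed* covariates.
- Kolar et al. [2010] assume gradual or piecewise constant change along a *known* ordering.
- Shah et al. [2022] keep the interactions *common* and let the fields vary.

Mixture methods [Anandkumar et al., 2012] need many samples from each component. The model closest to ours is that of Gaudreault et al. [2019], who fit varying weights on a few unknown graphs and evaluate the method numerically. We know of no earlier guarantee of exact recovery from one sample per graph when both the shared parts and their assignment to the graphs are unknown.

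### 1.2 Contributions

Theorems 1 and 3 determine the sample complexity of exact recovery, up to constants, for bounded-degree models with couplings $\pm\lambda$ and separated modules. Theorems 2 and 4 treat approximate recovery without separation.

The main difficulty is that the samples must be reused. No fresh sample of any graph is available, so the decoder has to correct its errors using the data that caused them. We design it so that, given the truth, each intermediate estimate has a description much shorter than the size of its error. One union bound then covers all rounds, and the error halves in each round until it vanishes.

Several ingredients come from earlier work. Measuring errors by a matching number is due to Santhanam and Wainwright [2012], and Sihag and Tajer [2019] use it for joint recovery. We also use pseudo-likelihood [Besag, 1975], conditioning on part of a sample [Dagan et al., 2021], and code-length union bounds [Barron and Cover, 1991]. The decoder draws on forward and backward steps [Zhao and Yu, 2007], residuals as dictionary atoms [Bhaskara and Tai, 2019], greedy ball carving [Charikar et al., 2001], and approximate projections [Hegde et al., 2015].

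## 2 Problem Formulation

### 2.1 Graph Model

Let $\mathcal P$ be the set of unordered pairs of $p\ge2$ nodes. An *array* $A$ has a real entry $A_e^t$ for each $e\in\mathcal P$ and $t\in\{1,\dots,K\}$. We read $A^t$ as a symmetric matrix with zero diagonal, and we call $A_e\in\mathbb R^K$ the *pattern* of $e$. Inner products and $\ell_1$ norms sum over all entries, and $d_H$ denotes Hamming distance. For $B\in\mathbb R^{\mathcal P}$ and $z\in\mathbb R^K$, the array $B\otimes z$ has entries $B_ez^t$. A set of pairs is identified with its indicator vector.

The $K$ models are specified by an unknown array $\theta$. Model $t$ is
$$f_t(x)\propto\exp\Big(\lambda\sum_{\{u,v\}\in\mathcal P}\theta^t_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^p,\tag{1}$$
and its graph $\mathcal G_t$ is the support of $\theta^t$. Throughout, every nonzero entry of $\theta$ has magnitude at least 1, and $\sum_v|\theta^t_{uv}|\le\Delta$ for an integer $\Delta\ge1$. Thus $\mathcal G_t$ has degree at most $\Delta$. We put $w\triangleq\lambda\Delta$ and $\zeta\triangleq e^w$.

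The decoder knows $\lambda$ and $\Delta$. It observes independent samples $X^{t,i}\sim f_t$, for $t\le K$ and $i\le n$.

### 2.2 Graph Similarity

**Definition 1.** A *module* is the set of all pairs that have a given nonzero pattern in $\theta$. The class $\mathcal I_{m,\sigma}$, for an integer $m\ge1$ and $\sigma\in(0,1]$, consists of the arrays $\theta$ with entries in $\{0,\pm1\}$ such that:

1. every module has at least $m$ pairs;
2. the patterns of the modules are at Hamming distance at least $\sigma K$ from each other and from zero.

Each module is a subgraph of some $\mathcal G_t$, so it has degree at most $\Delta$. It need not be connected, and many modules may meet at a node.

For an example, split the edges of any graph of degree at most $\Delta$ into groups of at least $m$ edges. Include each group in each $\mathcal G_t$ by a fair coin toss. If $K\ge40\log p$, Hoeffding's inequality shows that the result lies in $\mathcal I_{m,1/4}$ with probability at least $1-1/p$. Any two of these graphs are expected to disagree on half of the edges, and there can be order $p/m$ modules.

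### 2.3 Recovery Criteria

A decoder outputs an array $\hat\theta$ with entries in $\{0,\pm1\}$. Its *distortion* is the average edit distance
$$d\triangleq\frac1K\,d_H(\hat\theta,\operatorname{sgn}\theta).\tag{2}$$
Exact recovery means $d=0$. Let $n^*$ be the least $n\ge1$ for which some decoder, knowing $m$ and $\sigma$, recovers every $\theta\in\mathcal I_{m,\sigma}$ exactly with probability at least $1/2$.

## 3 Sample Complexity: Main Results

### 3.1 Sufficient Conditions

**Theorem 1 (Exact recovery).** *There is a constant $C$, bounded by a polynomial in $\zeta$, $1/\lambda$ and $1/\sigma$, with the following property. If $\theta\in\mathcal I_{m,\sigma}$, $\delta\in(0,1/2]$ and*
$$n\ge C\Big(\frac{\log(p/\delta)}{K}+\frac{\min\{K,\log(Kp)\}+\log(1/\delta)}{m}\Big),\tag{3}$$
*then the decoder of Section 4 outputs $\theta$ with probability at least $1-\delta$. It uses $O(CnK^3p^6\log(Kp))$ arithmetic operations.*

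When the right side of (3) is at most 1, each graph is recovered from its single sample. The next theorem needs only the assumptions of Section 2.1.

**Theorem 2 (Approximate recovery).** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. There are constants $C$ and $C'$, bounded by polynomials in $(\zeta,1/\lambda,1/\epsilon)$ and $(\zeta,1/\lambda)$ respectively, with the following property. If $nK\ge C\log(p/\delta)$, then with probability at least $1-\delta$ a polynomial-time decoder attains*
$$d\le\epsilon(k+1)+\frac{Ch}{n}+\frac{C'\|R\|_1}{K}\tag{4}$$
*simultaneously for all decompositions $\theta=\sum_{j=1}^hB_j\otimes z_j+R$ in which $z_j\in[-1,1]^K$ and each $B_j$ has absolute row sums at most $\Delta$. Here $k\triangleq\sum_j\|B_j\|_1$.*

For couplings $\pm\lambda$, we may take the $B_j$ to be the modules and $R=0$. Then $k$ is the number of edges in the union of the graphs. If $k=O(p)$, one sample per graph gives distortion $o(p)$ whenever $h=o(p)$ and $K/\log p\to\infty$.

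### 3.2 Necessary Conditions

**Theorem 3 (Exact recovery).** *Let $p\ge16$, $m\le p/4$ and $\sigma\le1/5$. Then*
$$n^*\ge\frac{\log(p/8)}{\lceil\sigma K\rceil\,\lambda\tanh\lambda}.\tag{5}$$
*If also $K\ge20$ and $m\le\min\{K,\log(Kp)\}$, then*
$$n^*\ge\frac{\min\{K,\log(Kp)\}}{16\,m\,\lambda\tanh\lambda}.\tag{6}$$

**Theorem 4 (Approximate recovery).** *The following hold for every decoder, even when all couplings equal $\lambda$.*

1. *If $n=1$ and $h\le p/2$, some $\theta$ with at most $h$ modules has $\mathbb E[d]\ge h/4$.*
2. *If $p$ is even and $nK\le\frac14\log_2p-3$, some $\theta$ with one module of $p/2$ edges has $\mathbb P[d\le p/16]<1/2$.*

**Corollary 1.** *For $p\ge16$, $m\le p/4$ and $\sigma\le1/5$, up to factors that depend only on $\lambda$, $\Delta$ and $\sigma$,*
$$n^*\asymp\max\Big\{1,\ \frac{\log p}{K},\ \frac{\min\{K,\log(Kp)\}}{m}\Big\}.\tag{7}$$

*Proof.* Combine Theorems 1 and 3. When (6) does not apply, the third term of (7) is at most 20. $\square$

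The second term of (7) is the cost of locating an edge, which all graphs share. The third is the cost of deciding whether a module is present in a given graph, which the edges of that module share. For two graphs, (7) is of order $\log p$. For $K\asymp\log p$, it is of order $\max\{1,(\log p)/m\}$. Hence, for such $K$, exact recovery from one sample per graph needs modules of logarithmic size, whereas approximate recovery needs only that their average size grow.

## 4 The Joint Decoder

Let $\ell(f,x)\triangleq\log(2\cosh f)-xf\ge0$. Define the pseudo-likelihood loss and its *score* by
$$L(A)\triangleq\frac1{4\lambda n}\sum_{t,i,u}\ell\big(\lambda(A^tX^{t,i})_u,\,X^{t,i}_u\big),\qquad G\triangleq-\nabla L(A).\tag{8}$$
The loss is convex. Since $|\partial_f\ell|\le2$, all entries of $G$ lie in $[-1,1]$. The decoder has one parameter $\tau\in(0,1)$, from which we set
$$\rho\triangleq\frac{\tau^2}6,\quad\alpha\triangleq\frac{\rho}{1+w},\quad\nu\triangleq\frac{\rho\alpha}2,\quad b\triangleq c_1\nu^3,\quad M\triangleq\Big\lceil\frac{40}{bn}\Big\rceil,\tag{9}$$
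where
$$c_0\triangleq\frac{\lambda e^{-5w}}{64},\qquad c_1\triangleq\frac{4}{(\Delta+1)^2(6+\lambda)^2\big(4c_0+(2w+1)/\lambda\big)}.$$

A *state* consists of at most $H\triangleq\min\{p^2,3^K\}$ disjoint *clusters* $T_l\subseteq\mathcal P$, with patterns $y_l\in\{0,\pm1\}^K$. Each cluster has at least $m/2$ pairs and degree at most $\Delta$. The array of the state is $A_0\triangleq\sum_lT_l\otimes y_l$. The decoder modifies this array using *atoms* $S$, each of which has a *mass* $\mu(S)\ge\|S\|_1$.

| Type | Atom | Mass | Purpose |
|---|---|---|---|
| I | $\pm T_l\otimes\mathbf e_t$, with $\mathbf e_t$ a unit vector | $\lvert T_l\rvert$ | correct a cluster in one graph |
| II | $\pm\{e\}\otimes y_l$ | $K$ | reassign one pair |
| III | $B\otimes\phi$, with $B$ a $\pm1$-signed matching of $M$ pairs and $\phi\in\{\pm1\}^K$ | $MK$ | introduce a new pattern |

A *round* turns a state into a new state in three stages.

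**Descent.** Keep a list of atoms, initially empty, and let $A\triangleq A_0+\alpha\sum S$, summed over the list. Recompute $G$ after each move, and continue until none of these moves applies.

- Remove a listed atom with $\langle G,S\rangle<\rho\mu(S)$.
- Append an atom of type I or II with $\langle G,S\rangle\ge3\rho\mu(S)$.
- Append an atom of type III found by the following search. For each pair $e_0$ and threshold $s\in[-1,1]$, let $\phi^t=1$ if $G^t_{e_0}>s$ and $\phi^t=-1$ otherwise. This gives at most $K+1$ vectors for each $e_0$. For each vector, find a maximal matching among the pairs with $|\langle G_e,\phi\rangle|\ge3\rho K$. If it has at least $M$ pairs, take $M$ of them, with the signs of $\langle G_e,\phi\rangle$.

**Rounding.** Replace the entries of $A$ of magnitude at least $1/2$ by their signs, and the others by zero. In each graph, keep a maximal subgraph of degree at most $\Delta$. Call the result $Y$.

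**Clustering.** Let $r\triangleq\sigma K/11$.

1. Discard the pairs with $d_H(Y_e,0)\le r$.
2. While pairs remain, choose a remaining pair $c$ that maximizes the number of remaining $e$ with $d_H(Y_e,Y_c)\le2r$. Remove all remaining $e$ with $d_H(Y_e,Y_c)\le4r$ and make them a cluster.
3. In each cluster, delete the pairs that meet a node whose degree in that cluster exceeds $\Delta$.
4. Delete the clusters with fewer than $m/2$ pairs.
5. Let $y_l$ be the coordinatewise plurality of the $Y_e$, $e\in T_l$.

The centers in step 2 have distinct patterns, so there are at most $H$ clusters and the result is a state.

For Theorem 1, set $\tau=\sigma c_0/(60000\Delta^2)$, run $\lceil\log_2(Kp^2)\rceil$ rounds from the empty state, and output the array of the last state. For Theorem 2, set $\tau=\epsilon c_0/(12\Delta)$, run descent and rounding once from the empty state, and output $Y$.

## 5 Conclusion

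For bounded-degree Ising models with separated modules, joint learning can reduce the sample complexity from order $\log p$ per graph to one, in polynomial time. The dependence on $p$, $K$ and $m$ is tight for exact recovery. The constants are large, and we do not claim optimal dependence on $\lambda$, $\Delta$ or $\sigma$. Exact recovery with unknown, unequal coupling magnitudes remains open.

## A Proofs of Sufficient Conditions

For an array $A$, let $\operatorname{mat}(A)$ be the sum over $t$ of the matching number of the graph $\{e:|A^t_e-\theta^t_e|\ge1/2\}$. We begin with a large deviations bound for one fixed array.

The proof uses McDiarmid's inequality: if $Z$ is a function of independent variables, and changing the $j$-th variable changes $Z$ by at most $\beta_j$, then $\mathbb P[Z\le\mathbb EZ-a]\le\exp(-2a^2/\sum_j\beta_j^2)$ for $a>0$.

**Lemma 1.** *For every fixed array $A$ and every $s>0$ with $s\ge\|A-\theta\|_1$,*
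$$\mathbb P\big[L(A)-L(\theta)<c_0\operatorname{mat}(A)-\nu s\big]\le(\Delta+1)e^{-bns}.\tag{10}$$

*Proof.* Put $D=A-\theta$ and $a^t_u=\sum_v|D^t_{uv}|$, so that $\sum_{t,u}a^t_u\le2s$. Let $\Lambda=(4c_0+(2w+1)/\lambda)/\nu$. Call $u$ *heavy* in graph $t$ if $a^t_u>\Lambda$, and *light* otherwise. At most $2s/\Lambda$ choices of $(t,u)$ are heavy.

For each $t$, take a maximum matching in $\{e:|D^t_e|\ge1/2\}$ and discard the pairs with a heavy endpoint. Orient the rest arbitrarily to obtain $\mathcal M^t$. Then $\sum_t|\mathcal M^t|\ge\operatorname{mat}(A)-2s/\Lambda$.

For a sample $x$ of model $t$, write
$$g_u=\lambda(\theta^tx)_u,\qquad d_u=\lambda(D^tx)_u,\qquad\xi_u=x_u-\tanh g_u,$$
and let $q(d)=\min\{|d|,\lambda/2\}^2$ and $\kappa=e^{-3w}$. We have $|g_u|\le w$. The function $\log\cosh$ is convex, and its second derivative is at least $\kappa$ on $[-w-\lambda/2,\,w+\lambda/2]$. Therefore
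$$\ell(g_u+d_u,x_u)-\ell(g_u,x_u)\ge-\xi_ud_u+\tfrac\kappa2q(d_u).\tag{11}$$
The left side is also at least $-\ell(g_u,x_u)\ge-(2w+1)$, and we use this bound for heavy nodes.

Color each $\mathcal G_t$ properly with $\Delta+1$ colors, and let $I^t_c$ be its set of light nodes of color $c$. Define
$$Z_c=\sum_{t,i}\Big(-\sum_{u\in I^t_c}\xi_ud_u+\frac\kappa2\sum_{(u,v)\in\mathcal M^t:\ v\in I^t_c}q(d_u)\Big),$$
where the $(t,i)$ term is evaluated at $X^{t,i}$. By the two bounds above,
$$4\lambda n\big(L(A)-L(\theta)\big)\ge\sum_cZ_c-\frac{2(2w+1)ns}{\Lambda}.\tag{12}$$

Fix $c$. In every sample, condition on the spins outside $I^t_c$. The remaining spins are independent. For $u\in I^t_c$, the variable $\xi_u$ depends on no remaining spin except $x_u$ and has mean zero, while $d_u$ does not depend on $x_u$. So $\xi_ud_u$ has conditional mean zero.

For $(u,v)\in\mathcal M^t$, flipping $x_v$ changes $d_u$ by at least $\lambda$. Hence one of the two values of $x_v$ gives $|d_u|\ge\lambda/2$. Given all other spins, each value has probability at least $e^{-2w}/2$. Thus each such pair with $v\in I_c^t$ contributes at least $\kappa\lambda^2e^{-2w}/16=4\lambda c_0$ per sample to the conditional mean of $Z_c$.

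Now flip one spin $x_v$ with $v\in I^t_c$. The term $\xi_vd_v$ changes by at most $2\lambda a^t_v$. The other terms $\xi_ud_u$ change by at most $4\lambda a^t_v$ in total. Since $q$ is $\lambda$-Lipschitz, the terms containing $q$ change by at most $\lambda^2a^t_v$ in total. Since $v$ is light, the squares of the resulting bounds $\lambda(6+\lambda)a^t_v$ sum to at most $2\lambda^2(6+\lambda)^2n\Lambda s$.

By McDiarmid's inequality, $Z_c$ falls below its conditional mean by $2\lambda n\nu s/(\Delta+1)$ with probability at most
$$\exp\Big(-\frac{4n\nu^2s}{(\Delta+1)^2(6+\lambda)^2\Lambda}\Big)=e^{-bns}.$$
If this happens for no color, then (12) gives
$$L(A)-L(\theta)\ge c_0\Big(\operatorname{mat}(A)-\frac{2s}\Lambda\Big)-\frac{\nu s}2-\frac{(2w+1)s}{2\lambda\Lambda}=c_0\operatorname{mat}(A)-\nu s.\qquad\square$$

The next two lemmas are deterministic. Put
$$N_0\triangleq\frac{8\Delta(M-1)}{\tau^2}\le\frac{320\Delta}{\tau^2bn}.\tag{13}$$

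**Lemma 2.** *Descent stops after $O\big(Kp^2(1+1/\lambda)/\nu\big)$ moves. Let $A$, $G$ and $\mu$ be the final array, score and total mass of the list. Then:*

- *(a) $|\sum_{e\in T_l}G^t_e|\le\tau|T_l|$ for all $l$ and $t$.*
- *(b) $|\langle G_e,y_l\rangle|\le\tau K$ for all $e$ and $l$.*
- *(c) For every $z\in[-1,1]^K$, some set of at most $N_0/\Delta$ nodes meets all pairs with $|\langle G_e,z\rangle|>\tau K$.*
- *(d) $L(A)-L(\theta)\le\langle G,\theta-A_0\rangle-2\nu\mu$.*

*Proof.* An atom $S$ has entries in $\{0,\pm1\}$ and degree at most $\Delta$. Hence $\sum_u(S^tx)_u^2\le2\Delta\|S^t\|_1$ for all $x\in\{\pm1\}^p$. Since $\partial_f^2\ell\le1$,
$$L(A\pm\alpha S)\le L(A)\mp\alpha\langle G,S\rangle+\tfrac14\alpha^2w\,\mu(S),$$
and the last term is at most $\frac14\alpha\rho\,\mu(S)$. Every appended atom, including those of type III, has $\langle G,S\rangle\ge3\rho\mu(S)$. It follows that each move lowers $L(A)+2\rho\alpha\mu$ by at least $\frac34\rho\alpha\,\mu(S)\ge\nu$. This potential is nonnegative, and it starts at $L(A_0)\le L(0)+\|A_0\|_1\le Kp/\lambda+Kp^2$. This bounds the number of moves.

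Parts (a) and (b) hold because no atom of type I or II can be appended and $3\rho\le\tau$.

For (c), let $T$ be a matching of $N\ge1$ pairs, each with $|\langle G_e,z\rangle|>\tau K$. Let $s_e$ be the sign of $\langle G_e,z\rangle$. By Cauchy–Schwarz,
$$\tau^2KN^2<\Big\|\sum_{e\in T}s_eG_e\Big\|_2^2\le\sum_{e,e'\in T}|\langle G_e,G_{e'}\rangle|.$$
So some $e_0\in T$ satisfies $\sum_{e\in T}|\langle G_e,G_{e_0}\rangle|>\tau^2KN$. The vector $G_{e_0}$ is the average of its threshold vectors $\phi$ over a uniform threshold in $[-1,1]$. Hence one of them satisfies $\sum_{e\in T}|\langle G_e,\phi\rangle|>\tau^2KN$.

Each term of this sum is at most $K$, so more than $\tau^2N/2$ terms are at least $\tau^2K/2=3\rho K$. A maximal matching has at least half the size of any matching. Thus the search finds more than $\tau^2N/4$ pairs for this $\phi$. It found at most $M-1$, so $N\le4(M-1)/\tau^2$. The endpoints of a maximum such matching $T$ form the required set.

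For (d), no listed atom can be removed, so $\langle G,A-A_0\rangle\ge\rho\alpha\mu=2\nu\mu$. Convexity gives $L(A)-L(\theta)\le\langle G,\theta-A\rangle$, and the claim follows. $\square$

**Lemma 3.** *Rounding gives $d_H(Y,\operatorname{sgn}\theta)\le6\Delta\operatorname{mat}(A)$.*

*Proof.* Fix $t$. Let $U$ be the set of endpoints of a maximum matching in $\{e:|A^t_e-\theta^t_e|\ge1/2\}$. Thresholding is correct on all pairs that avoid $U$. Both $Y^t$ and $\theta^t$ have degree at most $\Delta$, so at most $2\Delta|U|$ errors meet $U$.

Any other error is a true edge left out of the maximal subgraph. It has an endpoint $u\notin U$ of degree $\Delta$ in $Y^t$. At such a node, the number of omitted true edges is at most the number of false edges in $Y^t$. Each of those false edges has its other endpoint in $U$. So there are at most $\Delta|U|$ further errors. Summing $3\Delta|U|$ over $t$ proves the lemma. $\square$

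### A.1 Proof of Theorem 1

Let $Q_1,\dots,Q_h$ be the modules and $z_1,\dots,z_h$ their patterns. Note that $h\le H$.

A *correspondence* for a state matches some of its clusters $T_l$ to distinct modules $Q_{j(l)}$. A pair is *placed* if it lies in $T_l\cap Q_{j(l)}$ for a matched $l$, or if it lies in no cluster and no module. All other pairs are *misplaced*. In particular, every pair of an unmatched cluster or an unmatched module is misplaced. The *defect* of the state is the integer
$$E\triangleq\min\Big\{K\cdot\#\{\text{misplaced pairs}\}+\sum_{l\text{ matched}}|T_l|\,d_H(y_l,z_{j(l)})\Big\},\tag{14}$$
where the minimum is over correspondences. We have $\|A_0-\theta\|_1\le2E$. We will show that, on one event of probability at least $1-\delta$, every round halves the defect.

Consider any state together with any list of its atoms, of total mass $\mu$. Call $E+\mu$ the *size* of this configuration. The first lemma counts the arrays $A$ that configurations of a given size can produce.

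**Lemma 4.** *The configurations of size $s$ produce at most $2e^{2\gamma s}$ arrays, where*
$$\gamma\triangleq10\Big(\frac{\log p}K+\frac{\log(HK)}m+\frac1M\Big).$$

*Proof.* Fix a minimizing correspondence. Label each matched cluster by the index of its module, and the unmatched clusters by distinct numbers in $\{H+1,\dots,2H\}$. Describe the configuration by a sequence of records of the following kinds.

| Record | Number of choices, at most | Weight |
|---|---|---|
| A misplaced pair, with its cluster label or "none" | $3p^4$ | $K$ |
| A wrong entry of a matched pattern: label, graph, value | $3HK$ | $m/2$ |
| The label and pattern of an unmatched cluster | $H3^K$ | $mK/2$ |
| An atom of type I | $4HK$ | $m/2$ |
| An atom of type II | $4p^4$ | $K$ |
| An atom of type III | $2^Kp^{2M}$ | $MK$ |

Given $\theta$, these records determine $A$, because every unrecorded pair is placed. The first two kinds have total weight at most $E$. So does the third kind, since an unmatched cluster has at least $m/2$ misplaced pairs. The atoms have total weight at most $\mu$. Thus the total weight is at most $2s$.

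In each of the six rows, the number of choices times $e^{-\gamma\cdot\text{weight}}$ is at most $1/12$. This follows from the definition of $\gamma$, using $p\ge2$ and $H\ge3$. The sum of $e^{-\gamma\cdot\text{total weight}}$ over all finite sequences is therefore at most $\sum_{j\ge0}2^{-j}=2$. Hence at most $2e^{2\gamma s}$ sequences have total weight at most $2s$. $\square$

The next lemma shows that the final score is almost orthogonal to the error of the state.

**Lemma 5.** *If $N_0\le\tau m$, then descent from a state of defect $E$ ends with $\langle G,\theta-A_0\rangle\le10\tau E$.*

*Proof.* Fix a minimizing correspondence. Let $\bar y_e=z_{j(l)}$ if $e$ lies in a matched cluster $T_l$. Let $\bar y_e=y_l$ if it lies in an unmatched cluster $T_l$, and let $\bar y_e=0$ otherwise. Then
$$\theta-A_0=\sum_{l\text{ matched}}T_l\otimes(z_{j(l)}-y_l)+\sum_{e\text{ misplaced}}\{e\}\otimes(\theta_e-\bar y_e).\tag{15}$$
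By Lemma 2(a), the first sum contributes at most $2\tau\sum_l|T_l|\,d_H(y_l,z_{j(l)})$.

Each misplaced pair contributes at most two terms. A term $\pm\langle G_e,y_l\rangle$ is at most $\tau K$ by Lemma 2(b). Every other term is $\pm\langle G_e,z_j\rangle$, where $e$ lies in $Q_j$ or in the cluster matched to $Q_j$. We bound such a term by $\tau K$ plus an excess. The allowances $\tau K$ and the first sum together contribute at most $2\tau E$.

Modules and clusters have degree at most $\Delta$. By Lemma 2(c), each of them contains at most $N_0$ pairs with a positive excess for $z_j$. There are two cases.

- Suppose $j=j(l)$. By Lemma 2(b), each excess is at most $\|z_j-y_l\|_1\le2d_H(y_l,z_j)$. The total for $j$ is at most $4N_0\,d_H(y_l,z_j)\le(8N_0/m)|T_l|\,d_H(y_l,z_j)$.
- Suppose $Q_j$ is unmatched. The total for $j$ is at most $N_0K\le(N_0/m)K|Q_j|$, and all pairs of $Q_j$ are misplaced.

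So the excesses sum to at most $(8N_0/m)E\le8\tau E$. $\square$

**Lemma 6.** *Clustering turns $Y$ into a state of defect at most $(400\Delta/\sigma)\,d_H(Y,\theta)$.*

*Proof.* Call $e$ *accurate* if $d_H(Y_e,\theta_e)\le r$. The number $N$ of inaccurate pairs is at most $d_H(Y,\theta)/r$. Step 1 discards all accurate pairs with $\theta_e=0$ and no other accurate pair.

In step 2, two accurate pairs of one cluster have true patterns within distance $10r<\sigma K$. They therefore belong to the same module. Consider the *inner ball* of a cluster, namely its pairs within distance $2r$ of the center.

- Suppose the inner ball contains an accurate pair of $Q_j$. Then the cluster takes all remaining accurate pairs of $Q_j$, and we match it to $Q_j$. No later cluster is matched to $Q_j$.
- Otherwise, we leave the cluster unmatched. Its accurate pairs are within distance $2r$ of each other. By the choice of the center, they are no more numerous than the inner ball, whose pairs are all inaccurate.

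Thus at most $2N$ pairs are misplaced after step 2.

In step 3, a node of degree above $\Delta$ in a cluster meets a misplaced pair of that cluster, and it loses at most $\Delta$ placed pairs. So at most $2N+4\Delta N\le6\Delta N$ pairs are now misplaced.

A matched cluster deleted in step 4 has fewer than $m/2$ placed pairs, so its module already has more than $m/2$ misplaced pairs. Step 4 therefore at most doubles the count, to $12\Delta N$.

Finally, the plurality $y_l$ minimizes $\sum_{e\in T_l}d_H(\cdot,Y_e)$. For a matched $l$, the triangle inequality gives
$$|T_l|\,d_H(y_l,z_{j(l)})\le2\sum_{e\in T_l}d_H(Y_e,z_{j(l)}).$$
The sum of the right sides is at most $2d_H(Y,\theta)+2K\cdot12\Delta N$. The defect is therefore at most
$$2d_H(Y,\theta)+36\Delta KN\le(2+396\Delta/\sigma)\,d_H(Y,\theta).\qquad\square$$

We now complete the proof. Let $s_0=\min\{K,m/2\}$. By (9), $20/M\le bn/2$. Also, $\log(HK)\le2\min\{K,\log(Kp)\}$. Hence, for $C$ a sufficiently large polynomial in $\zeta$, $1/\lambda$ and $1/\sigma$, condition (3) and the bound (13) imply
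$$2\gamma\le bn,\qquad N_0\le\tau m,\qquad bns_0\ge\log\frac{2(\Delta+1)(1+1/b)}\delta.\tag{16}$$

A configuration of size $s$ has $\|A-\theta\|_1\le2E+\alpha\mu\le2s$. If $s=0$, then $A=\theta$. Otherwise $s$ is an integer that is at least $s_0$. Apply Lemma 1, with $2s$ in place of $s$, to each array counted in Lemma 4. By (16), the total failure probability is at most
$$\sum_{s\ge s_0}2e^{2\gamma s}(\Delta+1)e^{-2bns}\le2(\Delta+1)(1+1/b)\,e^{-bns_0}\le\delta.$$
So, with probability at least $1-\delta$, every configuration satisfies
$$c_0\operatorname{mat}(A)\le L(A)-L(\theta)+2\nu(E+\mu).\tag{17}$$
The family of configurations does not depend on the samples. Consequently, (17) holds for whichever configurations the decoder visits.

On this event, consider a round that starts with defect $E$. Combining (17) with Lemma 2(d) and Lemma 5, the terms in $\mu$ cancel, and
$$c_0\operatorname{mat}(A)\le(10\tau+2\nu)E\le11\tau E.$$
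By Lemmas 3 and 6, the next state has defect at most
$$\frac{400\Delta}\sigma\cdot6\Delta\cdot\frac{11\tau}{c_0}\,E\le\frac E2.\tag{18}$$
The empty state has defect less than $Kp^2$. After $\lceil\log_2(Kp^2)\rceil$ rounds, the defect is an integer smaller than 1. It is therefore zero, and $A_0=\theta$.

For the running time, a move costs $O(nKp^2+K^2p^4)$ operations for the score and the searches, plus $O(Kp^2)$ per listed atom. Clustering costs $O(Kp^4+p^6)$. Together with the bound on the number of moves in Lemma 2, this gives the stated count after enlarging $C$. $\square$

### A.2 Proof of Theorem 2

Descent from the empty state has $A_0=0$ and uses only atoms of type III. There are at most $(2^Kp^{2M})^j$ lists of $j$ such atoms, and each has mass $\mu=jMK$. Apply Lemma 1 to each list with $s=\|\theta\|_1+\mu+K$.

We have $bn\ge40/M$ and $nK\ge C\log(p/\delta)$. For $C$ large enough, these imply $2^Kp^{2M}e^{-bnMK}\le1/2$. The total failure probability is then at most $2(\Delta+1)e^{-bnK}\le\delta$. Outside this event, Lemma 2(d) gives
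$$c_0\operatorname{mat}(A)\le\langle G,\theta\rangle+\nu(\|\theta\|_1+K).\tag{19}$$

Take any decomposition as in the theorem. By Lemma 2(c), the pairs with $|\langle G_e,z_j\rangle|>\tau K$ carry total absolute weight at most $N_0$ in $B_j$. Therefore
$$\langle G,\theta\rangle\le\tau Kk+N_0Kh+\|R\|_1.$$
Also, $\|\theta\|_1\le Kk+\|R\|_1$ and $\nu\le\tau\le1$. Substituting in (19) and applying Lemma 3, we obtain
$$d\le\frac{6\Delta}{c_0}\Big(2\tau(k+1)+N_0h+\frac{2\|R\|_1}K\Big).$$
With $\tau=\epsilon c_0/(12\Delta)$ and (13), this is (4), where $C'=12\Delta/c_0$. $\square$

## B Proofs of Necessary Conditions

### B.1 Fano's Lemma

We use the following standard form of Fano's inequality.

**Lemma 7.** *Suppose that $N\ge2$ distributions satisfy $D_{\rm KL}(P_j\|P_0)\le D$ for a common distribution $P_0$. If some decoder identifies each of them with probability at least $1/2$, then $D\ge\frac12\log(N/4)$.*

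All graphs below are matchings with couplings $\lambda$, so their distributions factor over the pairs. The two divergences between an isolated edge and two independent spins sum to $\lambda\tanh\lambda$. Each is therefore at most $\lambda\tanh\lambda$.

### B.2 Ensemble Constructions and Proofs

- *Ensemble 1:* This ensemble proves (5). Fix a matching of $m$ pairs, and give them a common pattern in $\{0,1\}^K$ with $\lceil\sigma K\rceil$ ones. At least $p/2$ nodes are unused. Add any one pair of unused nodes, with the same pattern. This gives at least $p^2/16$ members of $\mathcal I_{m,\sigma}$. Each has divergence at most $n\lceil\sigma K\rceil\lambda\tanh\lambda$ from the array without the added pair. Lemma 7 gives (5).

- *Ensemble 2:* This ensemble proves (6). By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$. Greedy selection thus gives $\lceil e^{K/8}\rceil$ words, including zero, at pairwise distances greater than $K/4$. Let
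$$h=\min\big\{\lfloor p/(2m)\rfloor,\ \lceil e^{K/8}\rceil-1\big\}.$$
Assign $h$ of the nonzero words to $h$ node-disjoint matchings of $m$ pairs each. Then flip one entry of one word. Since $K/4-1\ge K/5$, all $hK$ resulting arrays lie in $\mathcal I_{m,\sigma}$. Each has divergence at most $nm\lambda\tanh\lambda$ from the unflipped array. Lemma 7 gives
$$nm\lambda\tanh\lambda\ge\tfrac12\log(hK/4).$$
If $h=\lceil e^{K/8}\rceil-1$, then $hK/4\ge e^{K/8}$. Otherwise $h\ge p/(4m)$, and
$$\frac{hK}4\ge\frac{Kp}{16\log(Kp)}\ge(Kp)^{1/5},$$
because $Kp\ge320$. In both cases $\log(hK/4)\ge\frac18\min\{K,\log(Kp)\}$. This completes the proof of Theorem 3.

- *Ensemble 3:* This ensemble proves the first part of Theorem 4. Fix $h$ disjoint pairs, and include each in each graph by an independent fair coin toss. There are at most $h$ modules. Only the two spins of a pair in the sample of graph $t$ carry information about its presence in $\mathcal G_t$. The two possible laws of these spins are at total variation distance $\frac12\tanh\lambda\le\frac12$. So each of the $hK$ decisions is wrong with probability at least $1/4$. The expected distortion, averaged over the ensemble, is at least $h/4$.

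- *Ensemble 4:* This ensemble proves the second part of Theorem 4. Let all $K$ graphs equal one uniformly random perfect matching. There are $(p-1)!!\ge(p/2e)^{p/2}$ choices. The matchings for which a given output has distortion at most $p/16$ lie within edit distance $p/8$ of each other, so there are at most $p^{p/4}$ of them. The samples take at most $2^{nKp}$ values. The average success probability is therefore at most
$$2^{nKp}\,p^{p/4}\,(2e/p)^{p/2}=\big(2^{nK}\sqrt{2e}\;p^{-1/4}\big)^p,$$
which is less than $1/2$ when $nK\le\frac14\log_2p-3$. $\square$
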